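\documentclass[oneside,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newcommand{\tuple}[1]{\langle{#1}\rangle}
\newcommand{\PCE}{\textsc{PCE-Coherence}}
\newcommand{\PCEx}{\textsc{PCE-Extension}}
\newcommand{\GNP}{\ensuremath{\mathrm{GNP}^s_k}}
\newcommand{\GNPk}{\ensuremath{\mathrm{GNP}_k}}
\newcommand{\dGNP}{\ensuremath{\mathrm{2GNP}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{mexample}{Motivational Example}

\title{Coherence of probabilistic constraints on Nash equilibria:\\ a simpler complexity proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
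\maketitle

\begin{abstract}
\noindent Constraints on the probabilities of actions in a game are coherent when some distribution over the Nash equilibria satisfies them. Preto, Ferm\'e and Finger showed that deciding coherence is NP-complete for mixed equilibria of two-player games, and for pure equilibria of certain compactly represented games, including graphical games with two neighbors per player. We prove these results from textbook facts on polytopes and NP-completeness, using no earlier hardness theorem about games. The main simplification is in the two-player case. We change one row and one column of the identity coordination game, and a one-paragraph argument shows that the resulting game encodes Subset Sum. The same constructions show that, unless $\mathrm{P}=\mathrm{NP}$, the extreme coherent probabilities of an action cannot be approximated in polynomial time within any fixed additive error below $\frac12$, for mixed equilibria of two-player games or for pure equilibria of those graphical games.
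\end{abstract}

\section{Introduction}

A game may have many Nash equilibria. Someone who watches the game, and knows only that the players will settle on one of them, can still hold beliefs about how likely each action is. These beliefs are \emph{coherent} if they arise from a probability distribution over the equilibria. \citet{PFF} introduced this model under the name of \emph{observable games}, together with the problem \PCE\ of deciding whether given beliefs are coherent.

Their main result classifies this problem. It concerns \emph{GNP-classes}, whose games have compact descriptions and whose equilibria can be generated in non-deterministic polynomial time. It has three parts.
\begin{itemize}
\item Over any GNP-class, the problem belongs to NP (Theorem~\ref{thm:np} below).
\item With pure equilibria, it is NP-complete over any GNP-class in which the existence of a pure equilibrium is NP-complete. It is NP-complete over graphical games with at most $k$ neighbors and $s$ actions per player, for all fixed $k,s\geq2$, and also when $s$ is unbounded (Theorem~\ref{thm:pure}).
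\item With mixed equilibria, it is NP-complete over two-player games (Theorem~\ref{thm:mixed}).
\end{itemize}

In the original proof, the difficult steps are delegated to earlier work. Hardness for graphical games comes from \citet{GGS} and \citet{FHK}, and hardness for two-player games comes from \citet{CS}. We prove all three parts without these results. The general arguments about GNP-classes were already short, and we keep their substance. For graphical games, the observer's constraint lets us use a bare circuit. Our main contribution is the two-player reduction, which rests on the following observation.

\begin{mexample}
Alice and Bob each pick an item from a list, and both are paid $1$ if they pick the same one. At equilibrium they randomize uniformly over a common set $S$ of items, and every non-empty $S$ can occur. So this game already ``guesses'' a subset. Now write an integer on each item. Give Alice an extra action that pays her twice the number on Bob's item, and give Bob an extra action that charges him twice the number on Alice's item. Alice abandons $S$ if its numbers have a positive sum, and Bob abandons $S$ if they have a negative sum. Only the sets of sum zero survive.
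\end{mexample}

The proof also gives two small improvements. Membership in NP for two players needs no restriction to equilibria with short descriptions. And in that setting the largest coherent probability of an action is hard to approximate within any fixed additive error below $\frac12$, where \citet{PFF} state the bound $\frac16$.

Sections~\ref{sec:prelim} and~\ref{sec:model} contain the background and the definitions. Section~\ref{sec:pure} treats GNP-classes and pure equilibria, and Section~\ref{sec:mixed} treats mixed equilibria of two-player games. Section~\ref{sec:related} compares the proof with earlier ones and credits the ideas it borrows.

\section{Preliminaries}
\label{sec:prelim}

A \emph{game} $G$ has players $1,\ldots,n$, pairwise disjoint finite action sets $A_1,\ldots,A_n$, and utility functions $u_i:A_1\times\cdots\times A_n\to\mathbb{Q}$. An action profile is a \emph{pure equilibrium} if no player gains by changing only his own action.

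A \emph{mixed strategy} of player $i$ is a probability distribution on $A_i$, and its \emph{support} is the set of actions of positive probability. Given independent mixed strategies of the other players, an action \emph{earns} its expected utility. It is a \emph{best response} if no action of the same player earns more. A profile of mixed strategies is a \emph{mixed equilibrium} if every action in every support is a best response.

We use the NP-hardness of the following classical problems \citep{Cook,Karp,GJ}.
\begin{description}
\item[Circuit Satisfiability] Given a circuit of two-input NAND gates, decide whether some input makes it output $1$.
\item[Subset Sum] Given a list of positive integers and a positive integer $t$, in binary, decide whether some sublist has sum $t$.
\item[Exact Cover] Given a family of subsets of a finite set $D$, decide whether some subfamily covers each element of $D$ exactly once. (This is needed only for Proposition~\ref{prop:bounded}.)
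\end{description}

Our only other tool is a standard description of vertices \citep[see][]{Schrijver}. Here and below, $\bowtie$ is a vector of relations from $\{\leq,\geq,=\}$.

\begin{proposition}\label{prop:vertex}
Let $Q=\{z\geq0 \mid Mz\bowtie b\}$ be bounded, where $M$ has $r$ rows and the entries of $M$ and $b$ are rationals of at most $L$ bits. Then $Q$ is the convex hull of its vertices. Each vertex has at most $r$ non-zero coordinates, and these are rationals of length polynomial in $r$ and $L$.
\end{proposition}

These bounds do not depend on the number of variables: the columns of $M$ at the non-zero coordinates of a vertex are linearly independent, and Cramer's rule on the tight rows gives those coordinates.

\section{Formalizing the problems}
\label{sec:model}

We follow \citet{PFF}. An \emph{observable game} $\tuple{G,\Pi}$ consists of a game and a set of \emph{probabilistic constraints on equilibria} (PCE)
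\[
\Pi=\{P(\alpha_\ell)\bowtie_\ell p_\ell \mid 1\leq \ell\leq K\},
\]
where each $\alpha_\ell$ is an action and each $p_\ell\in[0,1]$ is rational. The \emph{column} of an equilibrium $e$ is the vector $c(e)\in[0,1]^K$ whose $\ell$th entry is the probability that $\alpha_\ell$ is played in $e$. With pure equilibria we also allow \emph{generalized} PCE, in which $\alpha_\ell$ is a Boolean formula over actions and the entry is its truth value at $e$.

\begin{definition}[\PCE]
An observable game is \emph{coherent} if there are weights $\pi_e$ on its equilibria, finitely many of them non-zero, such that
\begin{equation}\label{eq:coh}
\sum_e \pi_e\,c(e)\bowtie p,\qquad \sum_e\pi_e=1,\qquad \pi\geq0.
\end{equation}
\PCE\ asks whether a given observable game is coherent.
\end{definition}

The problem has a pure and a mixed version, according to the equilibria admitted. A game with no equilibrium is never coherent. The certificates we construct are rational, so requiring rational weights and strategies, as in the original definition, changes none of our results.

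\begin{definition}[\PCEx]
For a coherent observable game and an action $a$, let $\underline{P}(a)$ and $\overline{P}(a)$ be the infimum and the supremum of the probability of $a$ over all solutions of~\eqref{eq:coh}. An algorithm approximates the minimization (maximization) version of \PCEx\ to precision $\varepsilon$ if its output always differs from $\underline{P}(a)$ (from $\overline{P}(a)$) by less than $\varepsilon$.
\end{definition}

\section{Coherence over GNP-classes}
\label{sec:pure}

\subsection{Game representations}

Every description of a game is assumed to list its players and actions. A class of games is a \emph{GNP-class}, for a given notion of equilibrium, if two conditions hold. First, the descriptions have length polynomial in the numbers of players and actions. Second, some non-deterministic polynomial time procedure, given $G$, has exactly the equilibria of $G$ as the outputs of its accepting runs. Mixed equilibria are output as rational vectors.

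In a \emph{graphical game}, a player's utility is given by a table indexed by his own action and the actions of certain other players, his \emph{neighbors}. The neighbor relation need not be symmetric. The class \GNP\ consists of the graphical games with at most $k$ neighbors and $s$ actions per player, and $\GNPk=\bigcup_s\GNP$. Utility values are taken to have polynomial length. For fixed $k$ these are GNP-classes for pure equilibria, because one can guess a profile and test each deviation.

\subsection{Complexity of \PCE}

One lemma gives all our upper bounds, for both pure and mixed equilibria.

\begin{lemma}\label{lem:np}
Suppose that, over a class of games, a non-deterministic polynomial time procedure outputs only equilibria, and that the column of every equilibrium is a convex combination of the columns of its outputs. Then \PCE\ over that class belongs to NP.
\end{lemma}

\begin{proof}
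By hypothesis, if \eqref{eq:coh} has a solution, then it has one that uses only the finitely many outputs. Such solutions form a polytope given by $K+1$ rows with entries of polynomial length. By Proposition~\ref{prop:vertex}, a vertex has at most $K+1$ non-zero weights, each of polynomial length. So it suffices to run the procedure at most $K+1$ times, guess the weights, and check~\eqref{eq:coh}.
\end{proof}

\begin{theorem}\label{thm:np}
Over any GNP-class, for pure or for mixed equilibria, the corresponding version of \PCE\ belongs to NP.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:np} to the procedure that outputs all equilibria.
\end{proof}

\begin{theorem}\label{thm:pure}
With pure equilibria, \PCE\ is NP-complete over
\begin{enumerate}
\item[(a)] any GNP-class in which the existence of a pure equilibrium is NP-complete;
\item[(b)] \GNP\ and \GNPk, for all fixed $k\geq2$ and $s\geq2$.
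\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:np}, only hardness remains. For (a), as \citet{PFF} observe, the vacuous constraint $P(a)\geq0$ is coherent exactly when a pure equilibrium exists.

For (b), take a NAND circuit and make each input and each gate a player who chooses a bit. Input players have no neighbors and utility $0$. A gate player has the nodes feeding his gate as neighbors. He gets $1$ if his bit is the NAND of theirs, and $0$ otherwise. This game lies in $\mathrm{GNP}^2_2$, and its pure equilibria are exactly the correct evaluations of the circuit. Let $o^0$ and $o^1$ be the actions of the output player. Then $P(o^1)=1$ is coherent if, and only if, the circuit is satisfiable.
\end{proof}

\subsection{Approximating \PCEx}

\begin{corollary}\label{cor:pure}
Fix $k,s\geq2$ and $0<\varepsilon<\frac12$. If either version of \PCEx, with pure equilibria over \GNP\ or \GNPk, can be approximated to precision $\varepsilon$ in polynomial time, then $\mathrm{P}=\mathrm{NP}$.
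\end{corollary}

\begin{proof}
The circuit game has an equilibrium, so it is coherent under a vacuous constraint. The pair $(\underline{P}(o^0),\overline{P}(o^1))$ is $(0,1)$ if the circuit is satisfiable, and $(1,0)$ otherwise. Comparing either approximation with $\frac12$ decides satisfiability.
\end{proof}

\section{Coherence with mixed equilibria}
\label{sec:mixed}

Let \dGNP\ be the class of two-player games given by utility tables. We call the players Alice and Bob, and write $x$ and $y$ for their mixed strategies. In this section all mixed equilibria are admitted, even when there are infinitely many.

\subsection{A coordination game for Subset Sum}

Let $w_1,\ldots,w_m$ be integers, and write $w(S)=\sum_{j\in S}w_j$ for $S\subseteq\{1,\ldots,m\}$. In the game $G_w$, Alice has actions $a^0,\ldots,a^m$ and Bob has actions $b^0,\ldots,b^m$. Both get $1$ at each profile $\tuple{a^j,b^j}$, $0\leq j\leq m$. For $j\geq1$ we set
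\[
u_1(a^0,b^j)=2w_j,\qquad u_2(a^j,b^0)=-2w_j.
\]
All other utilities are $0$. Thus, at a profile $\tuple{x,y}$ and for $j\geq1$,
\begin{equation}\label{eq:earn}
\begin{aligned}
a^j&\text{ earns } y_j, &\qquad a^0&\text{ earns } y_0+2\textstyle\sum_{i\geq1}w_iy_i,\\
b^j&\text{ earns } x_j, &\qquad b^0&\text{ earns } x_0-2\textstyle\sum_{i\geq1}w_ix_i.
\end{aligned}
\end{equation}
The profile $\tuple{a^0,b^0}$ is always an equilibrium, since a deviation earns $0$ instead of $1$.

\begin{lemma}\label{lem:game}
If $w(S)=0$ for a non-empty $S\subseteq\{1,\ldots,m\}$, then the profile in which both players are uniform on $S$ is an equilibrium of $G_w$. If there is no such set, then $\tuple{a^0,b^0}$ is the only equilibrium.
\end{lemma}

\begin{proof}
At the uniform profile, the actions indexed by $S$ earn $1/|S|$ and all others earn $0$. This proves the first claim.

Now let $\tuple{x,y}$ be any equilibrium, and let $\lambda$ and $\mu$ be what the best responses of Alice and Bob earn. We have $\lambda>0$, since either some $a^j$ with $j\geq1$ earns $y_j>0$, or $y_0=1$ and $a^0$ earns $1$. Likewise $\mu>0$. By \eqref{eq:earn}, for $j\geq1$,
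\[
x_j>0\ \Longrightarrow\ y_j=\lambda>0
\qquad\text{and}\qquad
y_j>0\ \Longrightarrow\ x_j=\mu>0.
\]
So the two supports meet $\{1,\ldots,m\}$ in the same set $S$, on which $y_j=\lambda$ and $x_j=\mu$. Since $a^0$ and $b^0$ earn no more than a best response,
\[
y_0+2\lambda\,w(S)\leq\lambda
\qquad\text{and}\qquad
x_0-2\mu\,w(S)\leq\mu.
\]
Hence $|w(S)|\leq\frac12$, and the integer $w(S)$ is $0$. Under the hypothesis of the second claim $S$ must be empty, which means $x_0=y_0=1$.
\end{proof}

\subsection{Complexity of \PCE\ over \dGNP}

\begin{theorem}\label{thm:mixed}
With mixed equilibria, deciding the coherence of an observable two-player game is NP-complete. One constraint suffices for hardness.
\end{theorem}

\begin{proof}
\emph{Hardness.} Given a Subset Sum instance with list $w_1,\ldots,w_{m-1}$ and target $t$, put $w_m=-t$ and build $G_w$.\footnote{To meet the convention that utility values have length polynomial in the number of actions, first pad the list with copies of $t+1$, which occur in no solution, until $m$ exceeds all these lengths.} The non-empty sets of sum zero are exactly the solutions of the instance with the index $m$ added. If there is one, Lemma~\ref{lem:game} gives an equilibrium in which $a^0$ has probability $0$. Otherwise $a^0$ has probability $1$ in the only equilibrium. So $\tuple{G_w,\{P(a^0)=0\}}$ is coherent if, and only if, the instance has a solution.

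\emph{Membership.} Let $e$ be an equilibrium of a two-player game, with supports $X$ and $Y$. Let $Q$ be the set of profiles $\tuple{x,y}$ that vanish outside $X\cup Y$ and at which all actions in $X\cup Y$ are best responses. Then $e\in Q$, and every point of $Q$ is an equilibrium. With two players, what an action earns is linear in the opponent's strategy. So $Q$ is a polytope given by polynomially many rows, whose entries are $0$, $1$ or differences of utilities. By Proposition~\ref{prop:vertex}, $e$ is a convex combination of equilibria whose length is bounded by a fixed polynomial in the size of the game. Since $c$ is linear in $\tuple{x,y}$, Lemma~\ref{lem:np} applies to the procedure that guesses a profile within this bound and outputs it if it is an equilibrium.
\end{proof}

\begin{remark}
\citet{PFF} admit only equilibria whose descriptions obey a polynomial length bound. Theorem~\ref{thm:mixed} also holds under that convention, for any such bound that allows uniform strategies, which their reduction needs as well. The hardness proof is unchanged, and membership is a case of Theorem~\ref{thm:np}.
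\end{remark}

\begin{example}
Table~\ref{tab:game} shows the game for the list $1,2,4$ and the target $5$. The solution $1+4=5$ gives $S=\{1,3,4\}$. When both players are uniform on $S$, each gets $\frac13$, while $a^0$ and $b^0$ earn $\pm(2+8-10)/3=0$. So $P(a^0)=0$ is coherent. With the target $8$ there is no solution, and the only coherent value of $P(a^0)$ is $1$.
\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{c|ccccc}
 & $b^0$ & $b^1$ & $b^2$ & $b^3$ & $b^4$\\ \hline
$a^0$ & $1,1$ & $2,0$ & $4,0$ & $8,0$ & $-10,0$\\
$a^1$ & $0,-2$ & $1,1$ & $0,0$ & $0,0$ & $0,0$\\
$a^2$ & $0,-4$ & $0,0$ & $1,1$ & $0,0$ & $0,0$\\
$a^3$ & $0,-8$ & $0,0$ & $0,0$ & $1,1$ & $0,0$\\
$a^4$ & $0,10$ & $0,0$ & $0,0$ & $0,0$ & $1,1$
\end{tabular}
\caption{The game $G_w$ for $w=(1,2,4,-5)$.}
\label{tab:game}
\end{table}

This completes the proof of the main result. The reduction uses large numbers and treats the players differently, but the same argument works without either feature.

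\begin{proposition}\label{prop:bounded}
With mixed equilibria, \PCE\ is NP-hard for symmetric two-player games with utilities in $\{-2,0,1,2\}$ and a single constraint.
\end{proposition}

\begin{proof}
Let $C_1,\ldots,C_{m-1}\subseteq D$ be an instance of Exact Cover. For $h\in D$, define $w^h\in\mathbb{Z}^m$ by $w^h_m=-1$ and, for $j<m$, by $w^h_j=1$ if $h\in C_j$ and $w^h_j=0$ otherwise. Let $W=\{\pm w^h\mid h\in D\}$. For a set $S\subseteq\{1,\ldots,m\}$ containing $m$, we have $w(S)=0$ for all $w\in W$ exactly when $S\setminus\{m\}$ indexes an exact cover.

Index the actions of each player by $\{1,\ldots,m\}\cup W$. A player gets $1$ for matching the opponent, $2w_j$ for playing $w\in W$ against $j\in\{1,\ldots,m\}$, and $0$ otherwise. Against $y$, action $j$ earns $y_j$ and action $w$ earns $y_w+2\sum_j w_jy_j$. Take the constraint $P(a^m)\geq1/m$.

An exact cover gives a set $S$ as above, and the uniform profile on $S$ is an equilibrium that meets the constraint. Conversely, coherence gives an equilibrium with $x_m>0$. Each player can earn a positive amount by matching an action in the opponent's support, chosen in $\{1,\ldots,m\}$ if possible. So, as in Lemma~\ref{lem:game}, both supports meet $\{1,\ldots,m\}$ in the same set $S\ni m$, on which $y_j$ equals Alice's best earning $\lambda>0$. Then $2\lambda\,w(S)\leq\lambda$ for all $w\in W$. Since $W=-W$, every $w(S)$ is $0$, and $S\setminus\{m\}$ indexes an exact cover.
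\end{proof}

\subsection{Approximating \PCEx\ over \dGNP}

\begin{corollary}\label{cor:mixed}
Fix $0<\varepsilon<\frac12$. If either version of \PCEx, with mixed equilibria over \dGNP, can be approximated to precision $\varepsilon$ in polynomial time, then $\mathrm{P}=\mathrm{NP}$.
\end{corollary}

\begin{proof}
Take the game $G_w$ from the proof of Theorem~\ref{thm:mixed}, with a vacuous constraint. Then $\underline{P}(a^0)$ is $0$ if the Subset Sum instance has a solution, and $1$ otherwise. This settles minimization.

For maximization, fix a positive integer $N$ with $\theta=N/(N+1)\geq2\varepsilon$, and divide all of Alice's utilities against $b^m$ by $Nm$. Given $y$, obtain $\tilde y$ by dividing $y_m$ by $Nm$ and normalizing. Alice's best responses to $y$ in the new game are her best responses to $\tilde y$ in $G_w$, and $y$ and $\tilde y$ have the same support. So $\tuple{x,y}$ is an equilibrium of the new game exactly when $\tuple{x,\tilde y}$ is one of $G_w$.

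If the instance has no solution, it follows that $\overline{P}(b^m)=0$. If it has one, we can take $\tilde y$ uniform on a set $S\ni m$, and then
\[
\overline{P}(b^m)\geq y_m=\frac{Nm}{Nm+|S|-1}\geq\theta.
\]
Comparing the approximation with $\theta/2$ decides Subset Sum.
\end{proof}

The constant $\frac12$ in Corollaries~\ref{cor:pure} and~\ref{cor:mixed} cannot be raised, since always answering $\frac12$ achieves every larger precision.

\section{Related work}
\label{sec:related}

Theorems~\ref{thm:np}--\ref{thm:mixed} are due to \citet{PFF}, apart from the removal of the length bound on two-player equilibria. They also state the inapproximability results, with $\frac16$ in place of $\frac12$ for maximization with mixed equilibria.

Their two-player proof quotes the game of \citet{CS}, which has actions for the variables, the literals and the clauses of a formula, and a default action. Its analysis goes through several stages. It shows that a non-default equilibrium uses only literals, that all variables receive equal probability, that the chosen literals are consistent, and that they satisfy every clause. The first hardness results of this kind are those of \citet{GZ}, who reduce from Clique. \citet{MT} gave simpler proofs of them using imitation games, in which one player is paid for matching the other. Reductions from Clique still have to relate the equilibria of a game built from a graph to the sizes of its cliques.

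From these works we borrow three devices: rewarding a match to control supports, testing a candidate solution with extra actions, and providing a default equilibrium. The saving comes from making \emph{both} players imitators on the actions $1,\ldots,m$, so that this part of the game does not depend on the instance. Uniformity is then immediate from the best response condition. Every subset is a legitimate candidate, so no consistency condition or clique bound is needed, and the instance enters through just two inequalities.

The closest idea we know is the reduction of \citet{Chung} from the knapsack equation to the linear complementarity problem. There, complementarity forces the variables to be $0$ or $1$, and two further rows impose the equation as opposite inequalities. The game $G_w$ can be read as a homogeneous version of that construction, with one inequality given to each player. We are not aware of an earlier appearance of the game itself.

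The remaining ingredients are standard. Lemma~\ref{lem:np} is the small witness argument of \citet{GKP} for probabilistic satisfiability, which \citet{PFF} also use. The description of two-player equilibria through finitely many extreme ones is classical \citep[see][]{Mangasarian}, as is the rescaling of utilities in Corollary~\ref{cor:mixed}. Players that simulate gates appear in \citet{FHK} and \citet{SV}. To show that the \emph{existence} of a pure equilibrium is hard, one must also destroy the equilibria that correspond to rejecting evaluations. In Theorem~\ref{thm:pure}(b) the observer's constraint discards them, so that step is not needed.

\section{Conclusions and future work}

The NP-completeness of \PCE\ already shows up in games whose equilibria are easy to describe. For pure equilibria of graphical games they are the evaluations of a circuit. For mixed equilibria of two-player games they come from the subsets of a list that have sum zero. In both cases, membership in NP follows from one fact about the vertices of a polytope.

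The membership argument of Theorem~\ref{thm:mixed} relies on best response conditions being linear, so it does not extend to unrestricted mixed equilibria of games with three or more players. On the side of hardness, Proposition~\ref{prop:bounded} uses four utility values, and it would be interesting to have an equally short argument that uses only $0$ and $1$.

\end{document}
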